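# IMPULSIVITY ESTIMATES FOR POWER EXPONENTIAL MIXTURES WITH ONE COMPONENT AT EACH DATA POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density $f$ on $\mathbb R^d$ is modeled from $N$ independent observations by an equally weighted mixture, with a component of type $\exp(-|x/h|^\alpha)$ centered at each observation. The common scale $h$ and impulsivity $\alpha$ are chosen, without constraint, by leave-one-out likelihood. If $\int f\log^+f<\infty$, the following are equivalent: the $L^1$ error tends to zero in probability; $\hat\alpha\log^2N\to\infty$ in probability; and $E\exp\{c\log^{1/3}(1+|X|)\}<\infty$ for every $c>0$. For standard Gaussian data, the impulsivity that is optimal for the expected criterion tends to $d$ from below when $d\le17$, and to a limit smaller than $d$ when $d\ge18$.

## BACKGROUND

### Field of the Investigation

This work concerns mixtures of power exponential densities, and in particular the estimation of their exponent when there are as many components as data points.

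### Background Description

S. Basu, C. A. Micchelli and P. A. Olsen, in U.S. Patent 6,804,648 (2004), model speech features by such mixtures. With equal variances in all coordinates, their component is a translate of

$$K_\theta(x)=\frac{\exp(-|x/h|^\alpha)}{\omega h^d\,\Gamma(1+d/\alpha)},\qquad\theta=(\alpha,h)\in(0,\infty)^2,\tag{1}$$

where $\omega$ is the volume of the unit ball. Each coordinate has variance $\gamma_d(\alpha)h^2$, with $\gamma_d(\alpha)=\Gamma((d+2)/\alpha)/(d\,\Gamma(d/\alpha))$.

They show that the likelihood of one component is unbounded as $\alpha\to0$, and propose the rule $\alpha>1/N$. They close by suggesting that the best $\alpha$ depends on the number of components, since $N$ components would collapse onto the data with $\alpha=0$.

This collapse occurs because each point is scored by its own component. We ask what happens to the impulsivity when that contribution is removed. For independent $X_1,\dots,X_N$ with density $f$, put

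$$\hat f_\theta(x)=\frac1N\sum_{j}K_\theta(x-X_j),\tag{2}$$

$$L_N(\theta)=\frac1N\sum_{i}\log\Big\{\frac1{N-1}\sum_{j\ne i}K_\theta(X_i-X_j)\Big\}.\tag{3}$$

For a fixed kernel shape, (3) is the likelihood cross-validation of J. Habbema, J. Hermans and K. van den Broek, *Compstat* (1974), and R. Duin, *IEEE Trans. Computers* 25 (1976). K. Bölat, S. Tindemans and P. Palensky, arXiv:2310.03556, use it to prevent the collapse of Gaussian components.

The method is known to be sensitive to tails. Y.-S. Chow, S. Geman and L.-D. Wu, in "Consistent cross-validated density estimation", *Ann. Statist.* 11 (1983), proved consistency under compact support assumptions. E. Schuster and G. Gregory, *Proc. 13th Symposium on the Interface* (1981), showed that exponential tails already defeat a compactly supported kernel. For such kernels on the line, M. Broniatowski, P. Deheuvels and L. Devroye, *Ann. Statist.* 17 (1989), tied consistency to the stability of the sample extremes.

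The closest work is that of P. Hall, "On Kullback–Leibler loss and density estimation", *Ann. Statist.* 15 (1987). He showed that the tail of the kernel must suit the tail of the density, and the idea that isolated points impose a separate cost is taken from him. G. Biroli and M. Mézard, arXiv:2408.05807, study the same loss when $d$ grows with $N$, and find a minimal loss independent of the kernel to leading order. Here $d$ is fixed. We know of no earlier consistency criterion for the case in which the likelihood also chooses the exponent freely.

## SUMMARY OF THE RESULTS

The first result concerns the expected criterion. When $\int f|\log f|<\infty$, we have $EL_{N+1}(\theta)=\int f\log f-R_N(\theta)$, where

$$R_N(\theta)=E\int f\log(f/\hat f_\theta).\tag{4}$$

For standard Gaussian data, a single component is best with $\alpha=2$. Theorem 1 finds the limit of the best $\alpha$ for the mixture (2) in every dimension. On the line the limit is 1, and it is approached from below.

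The second result concerns the estimate $\hat\theta=(\hat\alpha,\hat h)$ obtained from (3). Assume $\int f\log^+f<\infty$. Theorem 2 shows that $L^1$ consistency in probability is equivalent to $\hat\alpha\log^2N\to\infty$ in probability, and also to

$$E\exp\{c\log^{1/3}(1+|X_1|)\}<\infty\quad\text{for every }c>0.\tag{5}$$

No smoothness and no regular variation are assumed. Any finite moment of positive order implies (5), so one procedure covers all Student, stable and Pareto densities.

The cube root has a simple explanation, which the proofs make precise. For small $\alpha$, the kernel spreads its mass over a range of log-distances of order $\alpha^{-1/2}$, and this range must be $o(\log N)$. An isolated point at log-distance $\ell$ is affordable only when $\alpha\ell\lesssim\log N$. Both demands can be met when $\ell=o(\log^3N)$.

## DETAILED DESCRIPTION

Let $v(x)=\omega|x|^d$. Let $B(x,v)$ be the closed ball with center $x$ and volume $v$, and let $U_v$ be the uniform density on $B(0,v)$. We write

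$$t=d/\alpha,\qquad s=\omega h^dt^t,\qquad\varphi(z)=z-1-\log z\ge0.$$

Positive constants $c,C$ do not depend on $N$.

### Maximum Expected Log-likelihood

We begin with standard facts about (1). The mixture representation is a case of Khintchine's representation of unimodal laws.

**Lemma 1** Let $G$ have the gamma law with shape $1+t$, and let $\pi_\theta$ be the law of $V=\omega h^dG^t$. Then $K_\theta=\int U_v\,d\pi_\theta(v)$. As $t\to\infty$, the distribution function of $t^{-1/2}\log(V/s)$ tends uniformly to the standard normal one. Moreover,

$$\log K_\theta(x)=-\log s-t\{(v(x)/s)^{1/t}-1\}-k(t),\tag{6}$$

where $k(t)\ge0$ for all $t$, and $k(t)\le\log(3\sqrt t)$ for $t\ge1$.

**Proof:** Direct integration gives $E[V^{-1};\,G\ge|x/h|^\alpha]=K_\theta(x)$. Since $t^{-1/2}\log(V/s)=\sqrt t\log(G/t)$, the limit follows from the central limit theorem. Finally, $k(t)=\log\{\Gamma(1+t)e^tt^{-t}\}$. The lower bound follows from $\Gamma(1+t)\ge\int_t^\infty y^te^{-y}dy$, and the upper bound from Stirling's formula. ∎

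For the rest of this section, $f$ is the standard Gaussian density. Put $Z=Z(x)=\hat f_\theta(x)/f(x)$. As both densities integrate to one, $R_N(\theta)=\int f\,E\varphi(Z)$. Define $b$, $\rho$ and $\lambda$ by

$$b^{d+4}=\frac\omega N\Big(\frac{8\log N}{d+4}\Big)^{d/2},\qquad e^{\rho^2/2}=Nb^d,\qquad\lambda(x)=Nb^df(x).$$

Then $\rho^2\sim8\log N/(d+4)$ and $\lambda(\rho y)=(2\pi)^{-d/2}e^{\rho^2(1-|y|^2)/2}$. For any $F\ge0$,

$$b^{-4}\int fF\,dx=\frac{1+o(1)}\omega\int(\lambda F)(\rho y)\,dy.\tag{7}$$

The limiting risk will involve

$$\Phi(\alpha,\kappa)=\frac d4\gamma_d(\alpha)^2\kappa^4+\frac12\|K_{\alpha,\kappa}\|_2^2,\qquad\|K_{\alpha,\kappa}\|_2^2=\frac{2^{-t}}{\omega\kappa^d\,\Gamma(1+t)}.$$

**Lemma 2** For fixed $0<\alpha<d$ and $\kappa>0$, we have $\limsup b^{-4}R_N(\alpha,\kappa b)\le\Phi(\alpha,\kappa)$.

**Proof:** Let $h=\kappa b$, and let $D$ be the distance from $x$ to the nearest observation. If $r\le2|x|$, the ball of radius $r$ about $x$ contains a ball of radius $r/2$ on which $f\ge f(x)$. Otherwise it contains the ball of radius $r/2$ about the origin. Hence

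$$P(D>r)\le e^{-cNf(x)r^d}+1_{\{r\ge1\}}e^{-cNr^2},$$

and so $E(D/h)^{2\alpha}\le C\lambda^{-2\alpha/d}$. Since $Z\ge c\lambda^{-1}e^{-(D/h)^\alpha}$, we obtain

$$\{E(\log^-Z)^2\}^{1/2}\le C(1+\log^+\lambda+\lambda^{-\alpha/d}).\tag{8}$$

Let $Y$ have density $K_{\alpha,1}$, independently of the data. On $|x|>\rho$ use $\varphi(Z)\le Z+\log^-Z$. The first term contributes

$$P(|X_1+hY|>\rho)\le P(|X_1|>\rho-1/\rho)+P(h|Y|>1/\rho)=O(\rho^{d-2}e^{-\rho^2/2})=o(b^4).$$

For the second, (8) gives $\lambda E\log^-Z\le C\lambda^{1-\alpha/d}$. By (7) it also contributes $o(b^4)$, because $\alpha<d$.

On $|x|\le\rho$ write $Z=\sum_j\zeta_j$, where $\zeta_j=K_\theta(x-X_j)/(Nf(x))$. The ratio
$$f(x-hY)/f(x)=\exp(hx\cdot Y-h^2|Y|^2/2)$$
is at most $N$. The event $|Y|>h^{-1/10}$ has probability smaller than every power of $1/N$. Expanding the exponential off this event gives, uniformly in $|x|\le\rho$,

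$$EZ=1+\tfrac12\gamma_d(\alpha)h^2(|x|^2-d)+o(b^2),\qquad\sum_jE\zeta_j^2=\frac{\|K_{\alpha,\kappa}\|_2^2+o(1)}\lambda.\tag{9}$$

Fix $0<\eta<1$. For $z\ge1-\eta$ we have $\varphi(z)\le(z-1)^2/(2-2\eta)$. By (7), (9) and $E(|X_1|^2-d)^2=2d$, the event $Z\ge1-\eta$ contributes at most $b^4\{\Phi(\alpha,\kappa)+o(1)\}/(1-\eta)$.

The $\zeta_j$ are nonnegative, so Chernoff's bound with $e^{-z}\le1-z+z^2/2$ gives $P(Z<1-\eta)\le e^{-c\eta^2\lambda}$. By (8),

$$\lambda E[\varphi(Z);\,Z<1-\eta]\le C\lambda(1+\log^+\lambda)e^{-c\eta^2\lambda/2}.$$

This is bounded, and it tends to zero at $x=\rho y$ for $|y|<1$. Apply (7) and let $\eta\to0$. ∎

The converse must also allow $\alpha$ to drift to zero or infinity.

**Lemma 3** Suppose $R_N(\alpha_N,h_N)=O(b^4)$. Every subsequence has a further subsequence along which $\alpha_N\to\alpha\in(0,d]$, $h_N/b\to\kappa\in(0,\infty)$, and

$$\liminf b^{-4}R_N(\alpha_N,h_N)\ge\Phi(\alpha,\kappa).$$

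The inequality is strict if $\alpha_N\ge d$ along the subsequence.

**Proof:** Write $K=K_{\alpha_N,h_N}$. Jensen's and Pinsker's inequalities give $\|f*K-f\|_1=O(b^2)$. Hence the Fourier transform of $K$ at a unit vector is $1-O(b^2)$. That of $U_v$ is at most $1-c\min(v^{2/d},1)$. By Lemma 1, $V/b^d$ is therefore tight. Pass to a subsequence along which $\alpha_N\to\alpha$ and $h_N/b\to\kappa$ in $[0,\infty]$, and $K_{\alpha_N,h_N/b}$ converges weakly to a probability law $\nu$.

Let $Q$ be a fixed continuous symmetric density on the unit ball, rescaled to the ball of radius $\delta$. Put

$$Q_b=b^{-d}Q(\cdot/b),\qquad\tilde f=f*Q_b,\qquad\tilde Z=(\hat f_\theta*Q_b)/\tilde f.$$

Convolution does not increase Kullback–Leibler divergence, so

$$R_N\ge\int\tilde f\,E\varphi(\tilde Z).\tag{10}$$

Also $\tilde f/f\to1$ uniformly on $|x|\le2\rho$. Fix $r>0$. We bound (10) on three disjoint regions.

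*The region $r<|x|<\rho$.* We claim that at $x=\rho y$, with $0<|y|<1$,

$$\liminf\lambda E\varphi(\tilde Z)\ge\tfrac12\|\nu*Q\|_2^2.\tag{11}$$

It suffices to consider a subsequence on which $\lambda E\varphi(\tilde Z)$ has a finite limit. Since $\lambda\to\infty$, Jensen's inequality gives $E\tilde Z\to1$. The convex functions $\lambda\varphi(1+w/\sqrt\lambda)$ tend to $w^2/2$ locally uniformly, so $T=\sqrt\lambda(\tilde Z-1)$ is tight.

Up to a shift, $T$ is a sum of independent terms of size $O(\lambda^{-1/2})$. Its variance is

$$(1+o(1))\int(K_{\alpha_N,h_N/b}*Q)^2(w)\,\frac{f(x-bw)}{f(x)}\,dw-o(1),$$

whose lower limit is at least $\|\nu*Q\|_2^2>0$ by Fatou's lemma. By Lindeberg's theorem and tightness, every limit law of $T$ is normal with at least this variance. This proves (11). By (7) and Fatou's lemma, the region contributes at least $b^4\{\frac12\|\nu*Q\|_2^2-o(1)\}$.

Since $\|Q\|_2\to\infty$ as $\delta\to0$, the law $\nu$ is not the point mass at zero. If $\alpha=0$, Lemma 1 shows that $\log V$ gives vanishing mass to intervals of fixed length. Tightness would then force $V/b^d\to0$, a contradiction. Thus $\alpha>0$, and $G^t$ has a limit law on $(0,\infty)$. It follows that $0<\kappa<\infty$.

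*The region $\rho<|x|<1.1\rho$.* Fix $1<|y|<1.1$ and let $x=\rho y$. Since $1.21<(d+4)/4$, both $\lambda$ and
$$r_x=(Nf(x))^{-1/d}=b\lambda^{-1/d}$$
decay like powers of $N$. The ball of radius $r_x$ about $x$ is thus empty with probability tending to $e^{-\omega}$. On that event, for large $N$,

$$\varphi(\tilde Z)\ge-1-\log\tilde Z\ge\{r_x/(2h_N)\}^{\alpha_N}-O(\log N).$$

If $\alpha_N\ge\alpha'\ge d$ along the subsequence, then eventually $\lambda E\varphi(\tilde Z)\ge c\lambda^{1-\alpha'/d}$, with $c$ independent of $y$ and $\delta$. For $\alpha'>d$, Fatou's lemma contradicts $R_N=O(b^4)$. Hence $\alpha\le d$ and $\nu$ has density $K_{\alpha,\kappa}$. For $\alpha'=d$, the region contributes at least $cb^4$.

*The region $|x|\le r$.* Taylor's formula gives $E\tilde Z=1+\frac12\gamma_d(\alpha)\kappa^2b^2(|x|^2-d)+o(b^2)$ uniformly. By Jensen's inequality the contribution is at least

$$b^4\Big\{\frac{\gamma_d(\alpha)^2\kappa^4}8\int_{|x|\le r}(|x|^2-d)^2f-o(1)\Big\}.$$

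Add the contributions, then let $r\to\infty$ and $\delta\to0$. ∎

Let $\Psi$ be the digamma function, and consider the equation

$$(1+d/2)\{\Psi(1+t+2t/d)-\Psi(1+t)\}=\log2.\tag{12}$$

**Theorem 1** Equation (12) has a unique positive root $t_d$. Let $f$ be standard Gaussian, and let the nonrandom $(\alpha_N,h_N)$ satisfy $R_N(\alpha_N,h_N)\le(1+o(1))\inf_\theta R_N(\theta)$. Then $\alpha_N<d$ for all large $N$, and

$$\alpha_N\to\min(d,\,d/t_d).$$

The limit equals $d$ if and only if $d\le17$.

**Proof:** Let $\Phi_*$ be the infimum of $\Phi$ over $\alpha\le d$ and $\kappa>0$. Lemma 2 and continuity give $\limsup b^{-4}\inf R_N\le\Phi_*$. By Lemma 3, all limit points $(\alpha,\kappa)$ attain $\Phi_*$, and $\alpha_N\ge d$ occurs only finitely often.

Minimizing $\Phi$ over $\kappa$ gives a constant multiple of $e^{4H(t)/(d+4)}$, where

$$H(t)=\tfrac d2\log\gamma_d(d/t)-t\log2-\log\Gamma(1+t).$$

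The derivative $H'(t)$ is the left side of (12) minus $\log2$. The function

$$x\Psi'(1+x)=\int_0^\infty e^{-y}\frac{y/x}{e^{y/x}-1}\,dy$$

increases strictly from 0 to 1. Integrating it against $dx/x$ over $[t,(1+2/d)t]$ shows that the left side of (12) increases strictly from 0 to $(1+d/2)\log(1+2/d)>1$. So $t_d$ exists and is unique. On $t\ge1$, the only minimizer of $H$ is $\max(1,t_d)$.

Finally, put $\varepsilon=2/d$. Then

$$H'(1)+\log2=\sum_{n\ge2}\frac{1+\varepsilon}{n(n+\varepsilon)}=\zeta(2)-1+\sum_{j\ge1}(-1)^{j-1}\{\zeta(j+1)-\zeta(j+2)\}\varepsilon^j.$$

The first sum increases with $\varepsilon$. The last alternates with decreasing terms when $\varepsilon<1$. To six decimals, the right side begins

$$0.644934+0.442877\varepsilon-0.119734\varepsilon^2+0.045395\varepsilon^3.$$

It therefore exceeds $0.695$ at $d=17$ and is below $0.6928$ at $d=18$, while $\log2=0.6931\ldots$ ∎

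### Leave-one-out Likelihood Estimation

Now let $f$ be any density. Since $K_\theta(x)\le1/v(x)$, the criterion (3) is almost surely bounded above. Let $\hat\theta$ be any measurable choice with

$$L_N(\hat\theta)\ge\sup_\theta L_N(\theta)-1/N.\tag{13}$$

Put $f_v=f*U_v$ and $f^*=\sup_vf_v$. Let $g_v(x)$ be the average of $U_v(x-X_j)$ over $n$ observations, where $n$ is $N$ or $N-1$.

For $x$ in the support, $g_v(x)/f_v(x)$ has the form $F_n(p)/p$, with $F_n$ a uniform empirical distribution function and $p=vf_v(x)$. This is the classical mean-one reverse martingale. Doob's inequalities give

$$P\Big(\sup_v\frac{g_v(x)}{f_v(x)}>z\Big)\le\frac1z,\qquad E\sup_{v\ge v_0}\Big(\frac{g_v(x)}{f_v(x)}-1\Big)^2\le\frac4{nv_0f_{v_0}(x)}.\tag{14}$$

Let $I_N=[M_N/N,\varepsilon_N]$ be nonempty, with $M_N\to\infty$ and $\varepsilon_N\to0$. At Lebesgue points with $f(x)>0$, it follows that

$$\sup_{v\in I_N}|g_v(x)-f(x)|\to0\quad\text{in probability.}\tag{15}$$

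Below, $\theta_N$ may depend on the data, $\pi_N=\pi_{\theta_N}$, and limits of random quantities are in probability. Call $\theta_N$ *balanced* if $\pi_N((M/N,\varepsilon))\to1$ for all $M,\varepsilon>0$.

**Lemma 4** If $\theta_N$ is balanced, then $\|\hat f_{\theta_N}-f\|_1\to0$. If $\|\hat f_{\theta_N}-f\|_1\to0$, then $\alpha_N\log^2N\to\infty$.

**Proof:** If $\theta_N$ is balanced, choose nonrandom $I_N$ as above with $\pi_N(I_N)\to1$. Then

$$\tfrac12\|\hat f_{\theta_N}-f\|_1=\int(f-\hat f_{\theta_N})_+\le\pi_N(I_N^c)+\int\sup_{v\in I_N}(f-g_v)_+.$$

The last integrand is at most $f$, so (15) and dominated convergence prove the first statement.

Now assume consistency. The union of the balls $B(X_j,N^{-2})$ has volume at most $1/N$, and the estimate gives it mass at least $\pi_N((0,N^{-2}])$. This mass must therefore tend to zero.

Next fix a nonzero frequency at which the Fourier transform of $f$ does not vanish. There the transform of $K_{\theta_N}$ must tend to 1, while those of $U_v$, $v\ge1$, are bounded away from 1. Hence $\pi_N((N^{-2},1))\to1$.

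This interval has logarithmic length $2\log N$. For each $\delta>0$, Lemma 1 bounds its $\pi_\theta$-mass away from 1, uniformly over $t\ge\delta\log^2N$ and large $N$. Thus $t_N/\log^2N\to0$. ∎

We next prepare to show that a high likelihood forces balance. Fix $a>1$, $M\ge0$, and a measurable $\xi:\mathbb R^d\to[0,1]$. Let $\Omega$ be the set of Lebesgue points where $f\ge1/a$ and $f^*\le a$. Its volume is at most $a$, and $\int_\Omega f\to1$ as $a\to\infty$. Define

$$Z_i(v)=\frac{\sum_{j\ne i}U_v(X_i-X_j)}{(N-1)f(X_i)},\qquad J(v)=\int\xi f_v,$$

$$W_i=\xi(X_i)\,1_\Omega(X_i)\,e^{Mf(X_i)}\,1\{B(X_i,M/N)\text{ contains no other observation}\},$$

$$S(v)=\frac1N\sum_iW_i\min(Z_i(v),\log N).$$

**Lemma 5** We have $N^{-1}\sum_iW_i\to\int_\Omega\xi f$, and

$$\sup_{v\ge N^{-3/2}}\big\{S(v)-1_{\{v>M/N\}}J(v)\big\}\le o_P(1).$$

**Proof:** For $v\le M/N$ we have $S(v)=0$. For $v\ge N$ we have $S(v)\le ae^{Ma}/N$.

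Let $q(x)$ be the probability of $B(x,M/N)$. Conditioning on $X_1$ gives

$$ES(v)\le\int_\Omega\xi e^{Mf}(1-q)^{N-2}f_v\le J(v)+a\int_\Omega|e^{Mf}(1-q)^{N-2}-1|=J(v)+o(1),$$

uniformly in $v$, because $Nq\to Mf$ on $\Omega$.

To bound the variance, delete $X_j$ while keeping all normalizations. The points whose isolation indicators change lie in $B(X_j,M/N)$ and are separated by more than its radius. There are at most $3^d$ of them. So $NS(v)$ changes by at most

$$e^{Ma}\Big\{(1+3^d)\log N+\frac1{N-1}\sum_{i\ne j}\frac{1_\Omega(X_i)U_v(X_i-X_j)}{f(X_i)}\Big\}.$$

Given $X_j$, the summands are independent, have mean at most 1, and are bounded by $a/v$. Their average has second moment at most $1+a/((N-1)v)$.

The Efron–Stein inequality bounds the variance by the sum over $j$ of the expected squared changes. Hence $\operatorname{Var}S(v)\le CN^{-1/2}$ for $v\ge N^{-3/2}$.

Cover $[N^{-3/2},N]$ by a geometric grid of ratio $1+\delta$, with $\delta=1/\log N$. It has $O(\log^2N)$ points, so Chebyshev's inequality gives $S-ES\to0$ uniformly on the grid. If $v\le v'\le(1+\delta)v$, then $S(v)\le(1+\delta)S(v')$ and $|J(v)-J(v')|\le2\delta$. This proves the uniform bound.

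The same calculations show that $N^{-1}\sum W_i$ has mean $\int_\Omega\xi f+o(1)$ and variance $O(1/N)$. ∎

**Lemma 6** If $\int f|\log f|<\infty$ and $L_N(\theta_N)\ge\int f\log f-o_P(1)$, then $\theta_N$ is balanced.

**Proof:** Put $Z_i=\int Z_i(v)\,d\pi_N$ and $Z_i^*=\sup_vZ_i(v)$. By the hypothesis and the law of large numbers, $N^{-1}\sum\log Z_i\ge-o_P(1)$.

The Hardy–Littlewood weak type inequality gives
$$P(f^*(X_1)>z)\le P(f(X_1)>\sqrt z)+C/\sqrt z.$$
So $\log^+f^*(X_1)$ is integrable. By (14), $\log^+Z_1^*$ is uniformly integrable in $N$.

Let $\mathcal R$ consist of those $i$ for which $X_i\in\Omega$, $Z_i^*\le\log N$, and $B(X_i,N^{-3/2})$ contains no other observation. The last two conditions hold for $i=1$ with probability tending to one. Integrating Lemma 5 against $\pi_N$ yields

$$\frac1N\sum_{i\in\mathcal R}W_iZ_i\le\int_{v>M/N}J(v)\,d\pi_N(v)+o_P(1).\tag{16}$$

First take $M=0$ and $\xi=1$. Then $N^{-1}\sum_{\mathcal R}Z_i\le1+o_P(1)$, and consequently

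$$\frac1N\sum_{i\in\mathcal R}\varphi(Z_i)\le\frac1N\sum_{i\notin\mathcal R}(1+\log^+Z_i^*)+o_P(1).$$

By uniform integrability, the mean of the average on the right vanishes as $N\to\infty$ and then $a\to\infty$. Thus, for every $\eta>0$, the proportion of indices with $|Z_i-1|>\eta$ tends to zero.

Now take any $M>0$ and $\xi(x)=\int e^{-|x-y|^2}f(y)\,dy$. The $W_i$ are bounded, so the left side of (16) is at least $\int_\Omega\xi f-o_P(1)$. Put $J(0)=\int\xi f>0$. As $a$ is arbitrary,

$$\int_{v>M/N}J\,d\pi_N\ge J(0)-o_P(1).\tag{17}$$

With $\mathcal F$ the Fourier transform, $J(v)=E\{|\mathcal Ff(Y)|^2\mathcal FU_v(Y)\}$, where $Y$ is centered Gaussian with covariance $2I$. Thus $J$ is continuous, vanishes at infinity, and satisfies $J(v)<J(0)$ for $v>0$. In particular, $\sup_{v\ge\varepsilon}J(v)<J(0)$. So (17) forces $\pi_N((M/N,\varepsilon))\to1$. ∎

The last two lemmas deal with the tails. Put $u_i=\log(1+|X_i|)$, so that $|X_i-X_j|\le e^{u_i+u_j}$.

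**Lemma 7** Suppose (5) holds and $\int f\log^+f<\infty$. Then $\int f|\log f|<\infty$, and there are nonrandom $\theta_N$ with $L_N(\theta_N)\ge\int f\log f-o_P(1)$.

**Proof:** Let $m(x)=\inf_{v\le1}f_v(x)$. Each point with $m(x)<z$ is the center of a ball of volume at most 1 whose probability is less than $z$ times its volume. Besicovitch's covering theorem gives

$$P(m(X_1)<z,\ |X_1|\le r)\le Cz(1+r)^d.$$

Take $r=z^{-1/(2d)}$. Since $u_1$ has all moments, so does $\log^-m(X_1)$. As $f\ge m$ almost everywhere, the first assertion follows.

By (5) and a union bound, $\max_iu_i=o_P(\log^3N)$. We can therefore choose nonrandom $t=t_N$ with $\log N\le t=o(\log^2N)$ such that
$$\mathcal E=\{\max_iu_i\le t^{3/2}\}$$
has probability tending to one. Take $s=N^{-1/2}$. Lemma 1 gives $\pi_N([N^{-2/3},N^{-1/3}])\to1$.

Let $Y_i$ be the quantity in braces in (3), and put $\Delta_i=\log^+(f(X_i)/Y_i)$. By (15), $\Delta_1\to0$. We show that $1_{\mathcal E}\Delta_1$ is uniformly integrable.

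Form $g_v$ from $X_2,\dots,X_N$. Let $\mathcal A$ be the event that $m(X_1)\ge N^{-1/6}$ and that $g_v(X_1)\ge f_v(X_1)/2$ for all $v\ge N^{-2/3}$. By (14),

$$P(\mathcal A^c)\le P(m(X_1)<N^{-1/6})+CN^{-1/6}=O(\log^{-6}N).$$

On $\mathcal A$, for large $N$, we have $Y_1\ge m(X_1)/4$. This gives an integrable bound for $\log^-Y_1$ there.

On $\mathcal E$ we have $u_i/t\le u_i^{1/3}$, and $s^{-1/t}\le e^{1/2}$ always holds. From $Y_1\ge K_{\theta_N}(X_1-X_2)/N$ and (6),

$$1_{\mathcal E}\log^-Y_1\le C\log^2N\,\exp\{d(u_1^{1/3}+u_2^{1/3})\}.$$

By (5) and the Cauchy–Schwarz inequality, $E[\log^-Y_1;\,\mathcal E\setminus\mathcal A]=O(1/\log N)$.

Since $\Delta_1\le\log^+f(X_1)+\log^-Y_1$, uniform integrability follows, and $E[1_{\mathcal E}\Delta_1]\to0$. By symmetry, $N^{-1}\sum\Delta_i\to0$. Finally, $L_N(\theta_N)\ge N^{-1}\sum\{\log f(X_i)-\Delta_i\}$. ∎

**Lemma 8** If (5) fails, there is $C<\infty$ with $\limsup_NP(\hat\alpha\log^2N\le C)\ge1/8$.

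**Proof:** Put $p_j=P(|X_1|>2^j)$. If the expectation in (5) is infinite at $c=c_0$, then $p_j\ge\exp(-2c_0j^{1/3})$ for infinitely many $j$. For each large such $j$ there is $k\in[j/2,j)$ with $p_{k+1}\ge p_k/2$, since otherwise $p_j\le2^{-\lfloor j/2\rfloor}$.

Take $N=\lceil1/p_k\rceil$. These sample sizes tend to infinity, and $k\ge c\log^3N$. Consider the event that one observation $X^*$ has norm above $2^{k+1}$ and all others have norm at most $2^k$. Its probability is
$$Np_{k+1}(1-p_k)^{N-1}\ge1/8.$$

On this event put $\ell=\log v(X^*/2)$. For large $N$ we have $\ell\ge c_1\log^3N$, with $c_1>0$ fixed. Every other observation satisfies $v(X^*-X_i)\ge e^\ell$. Also, all $u_i$ and all $\log^+v(X_i-X_{i'})$ are at most $2\ell$.

Consider any $\theta$ with $t\le(c_1/4)\log^2N$, so that $t\le\ell/(4\log N)$. Put $y=\ell-\log s$. By (6),

$$L_N(\theta)\le-\ell+y+t-(t/N)e^{y/t}.$$

If $y\le\ell/2$, this is at most $-\ell/2+t$. If $y>\ell/2$, then $y/t\ge2\log N$, so $e^{y/t}/N\ge e^{y/(2t)}\ge y/t$ and the bound is at most $-\ell+t$. In both cases $L_N(\theta)\le-\ell/4$.

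Compare the parameter $\theta'$ with $t=\ell$ and $s=1$. In the $i$th term of (3), retain only the component centered at $X_{i+1}$, with indices taken cyclically. From (6) and $e^z-1\le4z$ on $[0,2]$,

$$L_N(\theta')\ge-\log(3N\sqrt\ell)-C-\frac{8d}N\sum_iu_i.$$

The proportion of indices with $u_i>\log N$ tends to zero, so $N^{-1}\sum u_i\le\log N+\ell\,o_P(1)$. Hence $L_N(\theta')\ge-\ell/8$, except on a part of our event with vanishing probability. By (13), $d/\hat\alpha>(c_1/4)\log^2N$ on the remainder. ∎

**Theorem 2** Let $f$ be a density on $\mathbb R^d$ with $\int f\log^+f<\infty$, and let $\hat\theta$ satisfy (13). The following are equivalent:

(a) $\|\hat f_{\hat\theta}-f\|_1\to0$ in probability;

(b) $\hat\alpha\log^2N\to\infty$ in probability;

(c) $E\exp\{c\log^{1/3}(1+|X_1|)\}<\infty$ for every $c>0$.

The implications (a) ⇒ (b) ⇒ (c) hold for every density.

**Proof:** Lemma 4 gives (a) ⇒ (b), and Lemma 8 gives (b) ⇒ (c). Under (c), Lemma 7 and (13) show that $L_N(\hat\theta)\ge\int f\log f-o_P(1)$. By Lemma 6, $\hat\theta$ is balanced, and Lemma 4 gives (a). ∎

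**Remark:** For a bounded density with $P(|X_1|>r)=\exp\{-(\log r)^p\}$ at large $r$, the estimate is consistent exactly when $p>1/3$. Finiteness of all moments of $\log(1+|X_1|)$ is therefore not enough.

### Conclusion

For the mixture (2), with equal weights and a common spherical kernel, the following has been proved.

1. If $\int f\log^+f<\infty$, the balance between the estimated impulsivity and the sample size that characterizes consistency is $\hat\alpha\log^2N\to\infty$. Leave-one-out likelihood achieves it exactly under (5).

2. For standard Gaussian data, the impulsivity that is best for the expected criterion tends to $\min(d,d/t_d)$. On the line it is eventually below one, so a preference for $\alpha<1$ in this model does not show that the data are non-Gaussian.

The second statement concerns the expected criterion only. Convergence of $\hat\alpha$ itself to the same limit is not proved here, and mixtures with an intermediate number of components are not treated.
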